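\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\hh}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}^*}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\fat}{fat}

\title{Credal Online Learning:\\ Learnability and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In ambiguous online learning, hypotheses and predictions are sets of labels.
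We develop the theory in which they are convex sets of probability
distributions, and in which no hypothesis needs to be exactly true. Both
extensions were left open by Kosoy (2025). Over any finite label set, we prove
that a class is learnable if and only if its support functions have finite
sequential fat-shattering dimension at every scale. We then identify a
one-round geometric quantity that determines the worst-case rate for every
family of convex sets, up to a logarithmic factor and an additive square-root
term. With $k\ge3$ labels, dimension $d$ and misspecification $L$, the
worst-case loss in $N$ rounds is $\tilde\Theta(N^{\beta}(d+L)^{1-\beta})$,
where $\beta=\max(2/3,\,k/(k+2))$. With two labels, $\beta=1/2$. These
exponents already occur when the task is to learn one linear inequality. The
trichotomy of the deterministic theory gives way to a continuum: every exponent
strictly between $1/2$ and $2/3$ is the exact rate of a class with two
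hypotheses and three labels.
\end{abstract}

\section{Introduction}

An incomplete model makes some claims about the data and is silent about the
rest. \citet{kosoy25} studied how to learn such models when each claim has the
form ``the label lies in the set $h(x)$''. Her learner outputs a set of labels.
The set has to be \emph{sound}, in that it contains the observed label, and
\emph{complete}, in that it excludes everything the true hypothesis excludes.
She proved that the optimal number of mistakes in $N$ rounds is bounded, or
$\tilde\Theta(\sqrt N)$, or linear.

Incomplete knowledge often concerns probabilities, and rules out no outcome at
all.

\begin{example}
At the end of each day a machine is working, degraded or broken. The
probabilities depend on how it was operated, which we do not attempt to model.
Its design may nevertheless guarantee that breaking is at most a third as likely
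as degrading. This law is one linear inequality on the probabilities. We would
like to discover it from data.
\end{example}

\begin{example}
\label{ex_client}
A forecaster publishes a set of plausible distributions for tomorrow's weather.
A client then takes the action with the best worst-case expected cost. The
forecaster does not know the client's costs in advance, and the client may have
private information about the weather. The published set should serve this
client as well as the best available true model would.
\end{example}

In both examples a hypothesis assigns to each instance a \emph{credal set},
that is, a closed convex set of distributions over labels. Such hypotheses are
the last item in the list of open problems of \citet{kosoy25}. The first item is
to drop realizability. We treat the two together.

Completeness has a direct analogue: the predicted set should not extend far
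beyond the true one. For soundness we use the betting interpretation of credal
sets. A prediction is an offer to sell every gamble at its highest expected
value. It is sound if nobody, however well informed, can make a large profit
from such offers. For deterministic hypotheses this is the original problem, up
to a factor of two (Proposition~\ref{prp_equiv}).

We characterize the learnable classes, and prove matching upper and lower bounds
for every family of credal sets that hypotheses might use. The outcome differs
from both of the theories that it generalizes. Probabilities alone allow loss
$\tilde O(\sqrt{N})$ for classes of bounded dimension, and so does ambiguity
alone. When both are present, the worst-case exponent for $k$ labels is
\begin{equation}
\label{eq_beta}
\beta_2=\frac12,\qquad \beta_3=\beta_4=\frac23,\qquad
\beta_k=\frac{k}{k+2}\quad(k\ge5).
\end{equation}
There are two geometric obstacles. Two sets that meet at a sharp angle give the
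exponent $2/3$. Many sets that cut disjoint caps from a ball give $k/(k+2)$.
Our upper bound shows that nothing is worse than these.

\subsection*{Related Work}

Apart from \citet{kosoy25}, the closest work is the robust universal estimator
of \citet{appel25}, which builds on the asymptotic theory of \citet{kosoy17}.
It outputs a single distribution that is close to every true credal set, and
that does not overestimate a reward function known in advance. Their rates for
finite classes are of order $\sqrt N$. Here the gamble is chosen \emph{after}
the prediction, so the learner has to output a whole set, and our lower bounds
show that this is strictly harder. \citet{kosoy26} and \citet{liu26} obtain
$\sqrt N$ regret in related decision problems, where the objective is also known
in advance.

Testing imprecise forecasts by betting against them is standard; see
\citet{walley91}, \citet{shafer19} and \citet{decooman22}. Our protocol adds the
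completeness requirement of \citet{kosoy25} to this test. \citet{chase24} bound
the mistakes of nonrealizable apple tasting, whose realizable version is a
deterministic special case of our setting. \citet{pour26} and \citet{shao26}
study multivalued targets with a learner that outputs a single label.

We use several existing ideas. Increasing the weight of a hypothesis against
which the learner was underconfident is the mechanism of \citet{chase24} and
\citet{kosoy25}. Treating credal hypotheses as bettors comes from
\citet{kosoy17} and \citet{appel25}. Our bets are bounded versions of the
Le~Cam--Birg\'e tests \citep{birge83}. The ambiguity coefficient is modeled on
the decision-estimation coefficient of \citet{foster21}, and choosing the weight
update by a minimax argument follows \citet{lattimore21}. The reduction to
finite classes is that of \citet{bendavid09} and \citet{rakhlin15}. Finally, the
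per-round rate $N^{-2/(k+2)}$ is familiar from estimating an arbitrary convex
body in dimension $k-1$ \citep{guntuboyina12}. There it reflects the entropy of
the class of all convex bodies. Here it appears for a class with $k-1$
parameters.

Section~\ref{sec_setting} defines the game and Section~\ref{sec_inv} introduces
two invariants. Section~\ref{sec_main} states the theorems.
Section~\ref{sec_alg} presents the algorithm, and Section~\ref{sec_lower} the
two geometric obstacles. The remaining proofs are in the appendices.

\section{Setting}
\label{sec_setting}

Let $X$ be a set of instances and $Y$ a set of $k$ labels, $2\le k<\infty$. We
write $\Delta Y$ for the distributions on $Y$, $u$ for the uniform one, and
$\Box Y$ for the non-empty closed convex subsets of $\Delta Y$. A hypothesis
class is a non-empty $\hh\subseteq\{X\to\Box Y\}$. Its \emph{range} is
$\Lambda(\hh):=\{h(x)\mid h\in\hh,\,x\in X\}$. We put $[n]:=\{1,\dots,n\}$ and
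$z^+:=\max(z,0)$.

A \emph{gamble} is a vector $f\in[0,1]^Y$. Its \emph{price} according to
$C\in\Box Y$ is $C[f]:=\max_{p\in C}p\cdot f$. Let $\dist$ denote total
variation distance. By the minimax theorem,
$\dist(p,C)=\max_f(p\cdot f-C[f])$. The \emph{excess} of $\alpha$ over $C$ is
\[
\ex(\alpha,C):=\max_{p\in\alpha}\dist(p,C)=\max_f\,(\alpha[f]-C[f]).
\]
The Hausdorff distance is the larger of the two excesses, and it makes $\Box Y$
compact. We also use the Hellinger distance $\Hel$:
\[
\Hel^2(p,q):=1-\sum_y\sqrt{p(y)q(y)},\qquad \rho(p,C):=\min_{q\in C}\Hel^2(p,q).
\]
Recall that $\Hel$ is a metric and $\Hel^2\le\dist\le\sqrt2\,\Hel$. The function
$\rho(\cdot,C)$ is convex and continuous.

The game lasts $N$ rounds, where $N$ is known. In round $t$:
\begin{enumerate}
\item The adversary presents $x_t\in X$.
\item The learner announces $\alpha_t\in\Box Y$.
\item The adversary picks a gamble $f_t$ and a distribution $\mu_t\in\Delta Y$.
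\item A label $y_t\sim\mu_t$ is drawn. The learner sees $f_t$ and $y_t$, but not
$\mu_t$.
\end{enumerate}
Both players may adapt to the past and may randomize\footnote{To avoid questions
of measurability, every random choice has countable support.}. The adversary can
decline to bet by taking $f_t=0$. For $h\in\hh$, define
\[
O:=\sum_t\big(f_t(y_t)-\alpha_t[f_t]\big),\qquad
U_h:=\sum_t\ex(\alpha_t,h(x_t)),\qquad
D_h:=\sum_t\rho(\mu_t,h(x_t)).
\]
These are the \emph{overconfidence}, the \emph{underconfidence} relative to $h$,
and the \emph{misspecification} of $h$. We have $D_h=0$ exactly when
$\mu_t\in h(x_t)$ for all $t$. A round of arbitrary behavior adds at most 1 to
$D_h$. The \emph{minimax loss} is
\[
\LL_\hh(N,L):=\inf_{\text{learner}}\ \sup\ \E\,[U_h+O^+],
\]
where the supremum is over all $h\in\hh$ and all adversaries with
$\E D_h\le L$. The realizable case is $\LL_\hh(N):=\LL_\hh(N,0)$. Trivially
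$\LL_\hh(N,L)\le2N$.

One might try to do without gambles, and measure overconfidence by
$\dist(\mu_t,\alpha_t)$. This fails even for $k=2$ and the two hypotheses
$\{u\}$ and $\Delta Y$. Under the second hypothesis, the adversary can toss a
fair coin privately and let $\mu_t$ be the point mass on the result. The labels
then have the same law as under the first. For every $\alpha$ we have
$\ex(\alpha,\{u\})+\E\dist(\mu_t,\alpha)\ge1/2$, so one of the hypotheses forces
linear loss. In our game the adversary may still use private information, but it
gains from it only through bets that the learner sees.

The game contains ambiguous online learning. Let $\mathcal S$ be a class of maps
from $X$ to non-empty subsets of $Y$. There, a prediction $T\subseteq Y$ is a
mistake unless $y_t\in T\subseteq S(x_t)$ for the true $S\in\mathcal S$. Let
$\mathcal M^*_{\mathcal S}$ and $\mathcal{EM}^*_{\mathcal S}$ be the
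deterministic and randomized minimax mistake bounds of \citet{kosoy25}. Let
$\hh$ consist of the maps $x\mapsto\Delta S(x)$, whose values are faces of the
simplex.

\begin{proposition}
\label{prp_equiv}
$\frac12\mathcal{EM}^*_{\mathcal S}(N)\le\LL_\hh(N)\le2\mathcal M^*_{\mathcal S}(N)$.
\end{proposition}

\begin{proof}
Given a set prediction $T$, announce $\Delta T$, or anything if $T$ is empty. A
round without a mistake adds nothing to $U_h$ and does not increase $O$. Any
other round adds at most 1 to each.

Conversely, given a credal prediction $\alpha$, output
$T:=\{y\mid\alpha[\mathbf 1_y]\ge1/2\}$. Simulate the adversary for which
$\mu_t$ is the point mass at $y_t$, with $f_t=\mathbf 1_{y_t}$ if $y_t\notin T$
and $f_t=0$ otherwise. Then $O$ never decreases, and every mistake adds at least
$1/2$ to $O$ or to $U_h$.
\end{proof}

\section{Combinatorial and Geometric Invariants}
\label{sec_inv}

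Our first invariant measures the size of the class. It is the sequential
fat-shattering dimension \citep{rakhlin15} of the functions
$(x,f)\mapsto h(x)[f]$.

\begin{definition}
A \emph{$\delta$-shattered $\hh$-tree} is a perfect binary tree with a triple
$(x,f,c)$ at each internal vertex and a hypothesis at each leaf, such that at
each internal vertex:
\begin{itemize}
\item every leaf $h$ of the left subtree has $h(x)[f]\le c$;
\item every leaf $h$ of the right subtree has $h(x)[f]\ge c+\delta$.
\end{itemize}
We write $\fat_\delta(\hh)$ for the supremum of the depths of such trees, and
set $\fat_\delta(\emptyset):=-1$.
\end{definition}

Clearly $\fat_\delta(\hh)\le\log_2|\hh|$.

\subsection*{Ambiguity Coefficient}

Our second invariant depends only on the range. It takes the place of the pivot
dimension of \citet{kosoy25}.

\begin{definition}
Let $w$ be a finitely supported distribution on $\Box Y$ and let $\gamma\ge1$.
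Put
\begin{align*}
G_w(\mu)&:=\E_{C\sim w}\,\rho(\mu,C),\\
s_w(\alpha)&:=\max_{\mu\in\Delta Y}\big(\dist(\mu,\alpha)-\gamma G_w(\mu)\big),\\
\Gamma_\gamma(w)&:=\min_{\alpha\in\Box Y}\big(\E_{C\sim w}\ex(\alpha,C)+s_w(\alpha)\big).
\end{align*}
The \emph{ambiguity coefficient} $\Gamma_\gamma(\Lambda)$ of a non-empty
$\Lambda\subseteq\Box Y$ is the supremum of $\Gamma_\gamma(w)$ over $w$
supported in $\Lambda$. The \emph{rate function} of $\Lambda$ is
\[
\Psi_\Lambda(N,d):=\min\Big(N,\ \inf_{\gamma\ge1}\big(N\Gamma_\gamma(\Lambda)+\gamma d\big)\Big).
\]
\end{definition}

Think of $w$ as the learner's belief about the true set. A good prediction has
small excess on average. In addition, any distribution $\mu$ far outside it
should give a lot of evidence $G_w(\mu)$ against the belief. The parameter
$\gamma$ is the exchange rate between evidence and loss. Taking $w$ to be a
point mass at $C$ and $\mu\in C$ shows that $\Gamma_\gamma(\Lambda)\ge0$.

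In three cases the coefficient has order $1/\gamma$, so that
$\Psi_\Lambda(N,d)=O(\sqrt{Nd})$.

\begin{proposition}
\label{prp_easy}
If $\Lambda$ consists of single points, then
$\Gamma_\gamma(\Lambda)\le5/\gamma$. If it consists of faces of $\Delta Y$, then
$\Gamma_\gamma(\Lambda)\le2k/\gamma$. If $k=2$, then
$\Gamma_\gamma(\Box Y)\le3/\gamma$.
\end{proposition}

In general the coefficient decays more slowly, but it always decays.

\begin{proposition}
\label{prp_geom}
With constants depending only on $k$,
\[
\Gamma_\gamma(\Box Y)=
\begin{cases}
O(\gamma^{-1/2}) & \text{if } k=3,\\
O\big(\gamma^{-1/2}\sqrt{\ln(2\gamma)}\big) & \text{if } k=4,\\
O(\gamma^{-2/k}) & \text{if } k\ge5.
\end{cases}
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{apx_coef}.

\section{Main Results}
\label{sec_main}

We begin with the characterization of learnability.

\begin{theorem}
\label{thm_learn}
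If $\fat_\delta(\hh)<\infty$ for every $\delta>0$, then $\LL_\hh(N,L_N)=o(N)$
whenever $L_N=o(N)$. If $\fat_\delta(\hh)=\infty$ for some $\delta>0$, then
$\LL_\hh(N)\ge\delta N/8$ for all $N$.
\end{theorem}

(The proof is in Appendix~\ref{apx_dim}.) Its first half rests on the following
bound.

\begin{theorem}
\label{thm_upper}
Let $\Lambda(\hh)\subseteq\Lambda$.
\begin{enumerate}
\item[(a)] If $\hh$ is finite, then for every $\gamma\ge1$ there is a
deterministic learner such that, for every adversary and every $h\in\hh$,
\[
\E\,[U_h+O^+]\le2N\Gamma_\gamma(\Lambda)+7\gamma\ln|\hh|+70\gamma\,\E D_h+2\sqrt N.
\]
\item[(b)] For any $\hh$, put $d:=k\fat_{1/N}(\hh)\ln(2N)+L+1$. Then, for an
absolute constant $K$,
\[
\LL_\hh(N,L)\le K\big(\Psi_\Lambda(N,d)+\sqrt N\big).
\]
\end{enumerate}
\end{theorem}

(Part (a) is proved in Appendix~\ref{apx_alg} and part (b) in
Appendix~\ref{apx_dim}.) For example, take $\Lambda$ to be the faces of the
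simplex, and use the reduction in the proof of Proposition~\ref{prp_equiv}. This
gives a nonrealizable bound in the original setting: there are
$O(\sqrt{kN(\ln|\mathcal S|+L+1)})$ mistakes relative to every
$S\in\mathcal S$ that is violated at most $L$ times.

The rate function is the right answer for \emph{every} range. Let
$\hh_{\Lambda,m}$ be the class of the $m$ coordinate maps on $X=\Lambda^m$. It
describes $m$ experts that can give arbitrary advice from $\Lambda$.

\begin{theorem}
\label{thm_lower}
There is an absolute constant $K$ with the following property. For every
non-empty $\Lambda\subseteq\Box Y$, $N\ge1$, $L\ge0$ and $m\ge(kN)^{Kk}$, with
$d:=\ln m+L$,
\[
\LL_{\hh_{\Lambda,m}}(N,L)\ge\frac{\Psi_\Lambda(N,d)}{K\ln(kN)}-K\sqrt{Nd}.
\]
\end{theorem}

(The proof is in Appendix~\ref{apx_lower}.) Thus the worst-case loss among
classes of size $m$ with range in $\Lambda$ is $\Psi_\Lambda(N,d)$, up to a
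factor $O(\ln(kN))$ and an additive $O(\sqrt{Nd})$.

Next we compute the worst case over all ranges. A \emph{half-space} is a
non-empty set $\{p\in\Delta Y\mid p\cdot v\le c\}$. Let $\hh^{\rm lin}_d$ be the
class of all maps from $[d]$ to half-spaces. Recall the exponents
\eqref{eq_beta}. Below, $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(2N)$
and constants that depend only on $k$.

\begin{theorem}
\label{thm_exp}
Every class satisfies
\[
\LL_\hh(N,L)=\tilde O\big(N^{\beta_k}(\fat_{1/N}(\hh)+L+1)^{1-\beta_k}\big).
\]
Moreover $\fat_{1/N}(\hh^{\rm lin}_d)=\tilde O(d)$, and whenever $d+L\le N$,
\[
\LL_{\hh^{\rm lin}_d}(N,L)=\tilde\Theta\big(N^{\beta_k}(d+L)^{1-\beta_k}\big).
\]
\end{theorem}

Finally, no finite list of rates can replace the deterministic trichotomy, even
for the smallest classes.

\begin{theorem}
\label{thm_spectrum}
For every $\beta\in(1/2,2/3)$ there is a class with two hypotheses, one instance
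and three labels such that $\LL_\hh(N)=\Theta(N^\beta)$.
\end{theorem}

(The lower bounds in the last two theorems are proved in
Section~\ref{sec_lower}, and the upper bounds in Appendix~\ref{apx_rates}.)

\section{Credal Aggregation Algorithm}
\label{sec_alg}

The algorithm receives advice from $m$ experts. In each round, expert $i$
supplies a set $C_i\in\Lambda$. For a finite class, the experts are the
hypotheses.

Each expert has a weight, which changes for two reasons. It grows when the
learner is underconfident relative to that expert. It is also multiplied by the
payoff of a bet on the label. The algorithm places this bet on the expert's
behalf, and may only use bets that are safe if the expert is right.

\begin{definition}
The set of \emph{safe bets} for $C\in\Box Y$ is
\[
\BB(C):=\Big\{g\in[\tfrac12,\tfrac32]^Y\ \Big|\ \E_{y\sim\nu}[1/g(y)]\le1\text{ for all }\nu\in C\Big\}.
\]
\end{definition}

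This set is compact and convex, and it contains the constant 1.

\begin{lemma}
\label{lem_bets}
Let $C\in\Box Y$ and $\mu\in\Delta Y$.
\begin{enumerate}
\item[(a)] Every $g\in\BB(C)$ satisfies $\E_\mu\ln g\ge-10\rho(\mu,C)$.
\item[(b)] Some $g\in\BB(C)$ satisfies $\E_\mu g\le1-\rho(\mu,C)/4$.
\end{enumerate}
\end{lemma}

(The proof is in Appendix~\ref{apx_alg}.) The bet in part (b) depends on $\mu$,
which the learner never sees. However, the adversary's gamble tells the learner
enough. After seeing it, the learner can arrange for the experts to lose weight
in proportion to the adversary's profit, whichever label occurs. Below, we
identify a distribution $w$ on experts with the induced distribution on sets.

\begin{lemma}
\label{lem_hedge}
For every $w\in\Delta[m]$, $\alpha\in\Box Y$ and gamble $f$, there are
$g_i\in\BB(C_i)$ such that
\begin{equation}
\label{eq_hedge}
\sum_iw_ig_i(y)\le1+\frac{s_w(\alpha)-(f(y)-\alpha[f])}{4\gamma}
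\qquad\text{for all }y\in Y.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\mu$. By the definition of $s_w$,
\[
\gamma G_w(\mu)\ge\dist(\mu,\alpha)-s_w(\alpha)\ge\mu\cdot f-\alpha[f]-s_w(\alpha).
\]
Hence the bets from Lemma~\ref{lem_bets}(b) satisfy \eqref{eq_hedge} on average
over $y\sim\mu$. The averaged difference of the two sides is affine in $\mu$ and
in $(g_i)$, and both range over compact convex sets. By the minimax theorem, one
choice of bets works for all $\mu$.
\end{proof}

Algorithm~\ref{alg_caa} combines these steps. It scales the gamble by a factor
$\lambda\in[0,1]$. This stops losses by the adversary from being spent on
additional underconfidence.

\begin{algorithm}[ht]
\caption{Credal Aggregation Algorithm (CAA)}\label{alg_caa}
\KwIn{horizon $N$, parameter $\gamma\ge1$}
$W_i\leftarrow1$ for all $i\in[m]$, and $\lambda\leftarrow0$\;
\For{$t=1$ \KwTo $N$}{
  Receive $C_1,\dots,C_m$ and set $w_i\leftarrow W_i/\sum_jW_j$\;
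  Announce an $\alpha_t$ that minimizes $\sum_iw_i\ex(\alpha,C_i)+s_w(\alpha)$\;
  Receive $f_t$. Choose $(g_i)$ by Lemma~\ref{lem_hedge} for $w$, $\alpha_t$ and the gamble $\lambda f_t$\;
  Receive $y_t$ and set $o_t\leftarrow f_t(y_t)-\alpha_t[f_t]$\;
  $W_i\leftarrow W_i\cdot\big(g_i(y_t)+\ex(\alpha_t,C_i)/(4\gamma)\big)$ for all $i$\;
  $\lambda\leftarrow$ the point of $[0,1]$ nearest to $\lambda+o_t/\sqrt N$\;
}
\end{algorithm}

\section{Wedges, Caps and Lower Bounds}
\label{sec_lower}

In this section the adversary bets only when the prediction is too small. It
does so in a way that reveals very little about the true set. The following
lemma turns such a strategy into a lower bound.

\begin{lemma}
\label{lem_static}
Let $C_1,\dots,C_B\in\Box Y$ and $r,\kappa>0$. Suppose that each
$\alpha\in\Box Y$ is assigned a finitely supported random tuple
$(f,\mu_0,\dots,\mu_B)$, with $\mu_i\in C_i$ and $\mu_i\cdot f\le\mu_0\cdot f$
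for $i\in[B]$. Put
$\ell_i(\alpha):=\ex(\alpha,C_i)+\E[\mu_i\cdot f-\alpha[f]]$. Assume that for
every $\alpha$:
\begin{itemize}
\item $\E\,\KL(\mu_0\|\mu_i)\le\kappa$ and $\ell_i(\alpha)\ge-r/8$ for all
$i\in[B]$;
\item $\ell_i(\alpha)\ge r$ for at least half of the $i\in[B]$.
\end{itemize}
Let $\hh$ contain all maps from $[d]$ to $\{C_1,\dots,C_B\}$. Then
$\LL_\hh(N)\ge dnr/4$ for every integer $n$ with $dn\le N$ and $n\kappa\le1/32$.
Also, $\LL_\hh(N,L)\ge Nr/4$ if $N\kappa\le L$.
\end{lemma}

\begin{proof}
Give each instance an independent uniform index $i$, and present it for $n$
consecutive rounds. In each of them, draw the tuple assigned to $\alpha_t$ and
play $(f,\mu_i)$. In leftover rounds, play $f=0$ and any distribution in the
true set.

Consider one block of $n$ rounds, conditionally on the earlier ones. Let $P_i$
be its law under index $i$, and $P_0$ its law when $\mu_0$ is played. By the
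chain rule, $\KL(P_0\|P_i)\le n\kappa$. By Pinsker's inequality, the two laws are
within $1/8$ in total variation. Hence the average over $i$ of
$P_i(\ell_i(\alpha_t)\ge r)$ is at least $3/8$. Each round therefore adds at
least $3r/8-r/8$ to $\E[U_h+O]$.

For the second claim, play $(f,\mu_0)$ on one instance for all $N$ rounds. Every
index has expected misspecification at most $N\kappa$, because $\Hel^2\le\KL$.
The play does not depend on $i$. Averaged over $i$, each round adds at least
$\frac1B\sum_i\ell_i(\alpha_t)\ge r/4$ to $U_h+O$ in expectation.
\end{proof}

Let $V$ be the space of vectors in $\mathbb R^Y$ with coordinate sum zero, and
let $R:=1/(2k)$. For a Euclidean unit vector $v\in V$, the vector
$f_v:=(\mathbf 1+v)/2$ is a gamble. If $z\in V$ and $\|z\|_2\le R$, then $u+z$
is a distribution with all entries at least $1/(2k)$. For two such
distributions, $\KL\le\chi^2$ gives $\KL(p\|q)\le2k\|p-q\|_2^2$. Below, $n\ge1$
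is any real number and $c>0$ is a sufficiently small constant independent of
$n$. Each construction will have $\kappa\le1/(32n)$.

\subsection*{Wedges}

Let $k\ge3$. Choose orthonormal $v_1,v_2\in V$, and write $a(p):=p\cdot v_1$ and
$b(p):=p\cdot v_2$. Let $\varphi:[-1,1]\to\mathbb R$ be convex, non-decreasing
and 1-Lipschitz, with $\varphi(0)=0$. Define
\begin{equation}
\label{eq_wedge}
C_\pm:=\{p\in\Delta Y\mid\varphi(a(p))\le\pm b(p)\}.
\end{equation}
Both sets contain $u$. They separate slowly as $a$ grows. A prediction that
reaches large $a$ has some excess over one of them, while a prediction that does
not can be exploited.

Fix $s\in(0,R/2]$ and set $r:=\varphi(s/2)/4$. The default tuple has $f=0$ and
all distributions equal to $u$.

Suppose that some $p\in\alpha$ has $a(p)\ge s/2$. Use the default tuple. For one
choice of sign, $\varphi(a(p))\mp b(p)\ge\varphi(s/2)$. This function of $p$ is
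4-Lipschitz in total variation and non-positive on $C_\pm$. So one of
$\ell_\pm(\alpha)$ is at least $r$, and the other is non-negative.

Otherwise, with probability $\varphi(s/2)/s$ use
\[
f=f_{v_1},\qquad\mu_0=u+sv_1,\qquad\mu_\pm=\mu_0\pm\varphi(s)v_2,
\]
and with the remaining probability use the default tuple. The bet gains at least
$s/4$ in expectation, so both $\ell_\pm(\alpha)$ are at least $r$. The conditions
of Lemma~\ref{lem_static} hold with $\kappa=2k\varphi(s)^3/s$. We use two choices
of $\varphi$.
\begin{itemize}
\item Let $\varphi(a)=\theta a$ with $\theta=cn^{-1/3}$, and $s=R/2$. The sets
are half-spaces and $r=\Omega(n^{-1/3})$.
\item Let $\varphi(a)=(a^+)^q/q$ for a fixed $q>1$, and $s=cn^{-1/(3q-1)}$. The
sets do not depend on $n$, and $r=\Omega(n^{-q/(3q-1)})$.
\end{itemize}
The second choice, with $d=1$ and $n=N$, gives a class of two hypotheses with
\begin{equation}
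\label{eq_spectrum}
\LL_\hh(N)=\Omega\big(N^{(2q-1)/(3q-1)}\big).
\end{equation}
As $q$ ranges over $(1,\infty)$, the exponent ranges over $(1/2,2/3)$. This is
the lower bound of Theorem~\ref{thm_spectrum}.

\subsection*{Caps}

Let $k\ge3$ and $\theta:=cn^{-2/(k+2)}$. The unit sphere of $V$ has dimension
$k-2$. A maximal $\sqrt{2\theta}$-separated subset of it consists of
$B=\Omega(\theta^{-(k-2)/2})$ vectors $v_1,\dots,v_B$, with
$v_i\cdot v_j\le1-\theta$ for $i\ne j$. For small $c$ we have $B\ge32$. Define
\[
C_i:=\{p\in\Delta Y\mid p\cdot v_i\le R(1-\theta)\}.
\]
The point $u+Rv_j$ lies in every $C_i$ except $C_j$.

Given $\alpha$, call $j$ \emph{low} if
$\max_{p\in\alpha}p\cdot v_j<R(1-\theta/2)$, and \emph{high} otherwise. Draw $j$
uniformly. Let $f=f_{v_j}$ if $j$ is low and $f=0$ if it is high. Let
$\mu_j=u+R(1-\theta)v_j$, and let $\mu_i=u+Rv_j$ for all other $i$, including
$i=0$.

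For low $j$, the expected gain under $\mu_i$ is at least $R\theta/4$ if
$i\ne j$, and at least $-R\theta/4$ if $i=j$. Put $r:=R\theta/16$. Then always
$\ell_i\ge-R\theta/(4B)\ge-r/8$. A high index has
$\ell_i\ge\ex(\alpha,C_i)\ge R\theta/4$. If fewer than half of the indices are
high, then every index has $\ell_i\ge(R\theta/4)(B/2-2)/B\ge r$. Finally, we can
take $\kappa=\theta^2/B=O(\theta^{(k+2)/2})$. So Lemma~\ref{lem_static} applies,
with $r=\Omega(n^{-2/(k+2)})$.

\subsection*{The Lower Bound of Theorem~\ref{thm_exp}}

For $k=2$, take a unit vector $v\in V$ and $\theta:=cn^{-1/2}$. Use
$C_\pm:=\{p\mid\pm p\cdot v\ge\theta\}$, $f=0$, $\mu_0=u$ and
$\mu_\pm=u\pm\theta v$. Lemma~\ref{lem_static} applies with $r=\theta/2$ and
$\kappa=4\theta^2$.

For every $k\ge2$ and $n\ge1$, we now have half-spaces with
$\kappa\le1/(32n)$ and $r=\Omega(n^{\beta_k-1})$. Taking $n=\lfloor N/d\rfloor$
gives loss $\Omega(N^{\beta_k}d^{1-\beta_k})$. If $L\ge1$, taking $n=N/L$ gives
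loss $\Omega(N^{\beta_k}L^{1-\beta_k})$. The larger of the two is the required
bound.

\section{Conclusion}

Credal hypotheses are learnable under the same kind of condition as ordinary
ones, and the learner tolerates misspecification. The rates, however, depend on
how the sets intersect, and the ambiguity coefficient captures this dependence.
Several questions remain.
\begin{itemize}
\item Theorem~\ref{thm_lower} concerns the worst class of a given range and
size. We do not determine the rate of each individual class, or classify rates
below $\sqrt N$.
\item We treat $k$ as a constant in Theorem~\ref{thm_exp}. Large and infinite
label sets need further work.
\item The CAA maintains a weight for every expert and optimizes over convex
sets. For which classes can its guarantee be achieved efficiently?
\end{itemize}

\appendix

\section{Bounds on the Ambiguity Coefficient}
\label{apx_coef}

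Throughout this appendix we fix $w$ and write $G:=G_w$ and $G_0:=\min G$.
Expectations are over $C\sim w$. We repeatedly use
$\sqrt{Az}-\gamma z\le A/(4\gamma)$.

\begin{proof}[Proof of Proposition~\ref{prp_easy}]
\emph{Points.} Let $\alpha=\{p_0\}$, where $p_0$ minimizes $G$. For every $\mu$,
both $\E\dist(\mu,C)$ and $\E\dist(p_0,C)$ are at most $\sqrt{2G(\mu)}$. By the
triangle inequality,
\[
\E\ex(\alpha,C)+\dist(\mu,\alpha)-\gamma G(\mu)\le3\sqrt{2G(\mu)}-\gamma G(\mu)\le5/\gamma.
\]

\emph{Faces.} Write $C=\Delta S$ and $\omega(y):=\Pr[y\notin S]$. Since
$\rho(\mu,\Delta S)=1-\sqrt{\mu(S)}\ge\mu(Y\setminus S)/2$, we have
$G(\mu)\ge\mu\cdot\omega/2$. Let $T:=\{y\mid\omega(y)\le2/\gamma\}$. If $T$ is
non-empty, take $\alpha=\Delta T$. Its expected excess is at most $2k/\gamma$,
and $\dist(\mu,\alpha)=\mu(Y\setminus T)\le\gamma G(\mu)$. If $T$ is empty, then
$\omega_0:=\min\omega>2/\gamma$, and so $\gamma>2$. Let $\alpha$ consist of the
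point mass at a minimizer of $\omega$. Its value is at most
$\omega_0+1-\gamma\omega_0/2\le2/\gamma$.

\emph{Two labels.} Identify $\Delta Y$ with $[0,1]$ and write $C=[c_0,c_1]$. Let
$Q(p):=\frac12\E\dist(p,C)^2\le G(p)$, so that
$Q'(p)=\E(p-c_1)^+-\E(c_0-p)^+$. Let $p_0$ minimize $Q$, and let $p_\pm$
maximize $\pm p-\gamma Q(p)$. Then $p_-\le p_0\le p_+$. Take
$\alpha=[p_-,p_+]$. For $\mu>p_+$ we have
$\mu-p_+-\gamma Q(\mu)\le-\gamma Q(p_+)$, and similarly for $\mu<p_-$. Thus
$s_w(\alpha)\le-\gamma Q(p_0)$.

Either $p_+=0$ or $Q'(p_+)\le1/\gamma$. In both cases
$\E(p_+-c_1)^+\le1/\gamma+\E(c_0-p_0)^+$. Symmetrically,
$\E(c_0-p_-)^+\le1/\gamma+\E(p_0-c_1)^+$. Adding these gives
$\E\ex(\alpha,C)\le2/\gamma+\sqrt{2Q(p_0)}$. Hence
$\Gamma_\gamma(w)\le3/\gamma$.
\end{proof}

For general sets, a natural candidate for $\alpha$ is a sublevel set of $G$.
Each of its points is close to most sets $C$. This does not control the excess,
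since different sets can be far from different points. We therefore use
polytopes and take a union bound over their vertices. Larger sublevel sets need
only coarser approximations, because their points give more evidence.

We use the theorem of \citet{bronshtein75} in the following form. For
$\varepsilon\in(0,1]$, every non-empty compact convex subset of a unit ball in
$\mathbb R^n$ contains a polytope with $O_n(\varepsilon^{-(n-1)/2})$ vertices
that is within Hausdorff distance $\varepsilon$ of it. In our case $n=k-1$.

\begin{proof}[Proof of Proposition~\ref{prp_geom}]
Let $\theta$ be the largest power of $1/2$ that is at most $\gamma^{-2/k}$. For
each level $\ell\in\{1,\frac12,\dots,\theta\}$, the set
$\{\mu\mid G(\mu)\le G_0+\ell/\gamma\}$ is compact and convex. Choose a polytope
$P_\ell$ inside it and within distance $\ell/2$ of it, with
$B_\ell=O(\ell^{1-k/2})$ vertices. Let $\alpha$ be the convex hull of all the
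$P_\ell$.

Consider any $\mu$ and put $z:=\gamma(G(\mu)-G_0)$. If $z>1$, then
$\dist(\mu,\alpha)\le z$. Otherwise, the smallest level $\ell\ge z$ gives
$\dist(\mu,\alpha)\le\ell/2\le\max(z,\theta)$. Therefore
\[
s_w(\alpha)\le\theta-\gamma G_0.
\]

Let $v$ range over the vertices of all the polytopes. Put $B:=\sum_\ell B_\ell$
and $A:=\sum_\ell\ell B_\ell$. By convexity of $\dist(\cdot,C)$ we have
$\ex(\alpha,C)^2\le2\sum_v\rho(v,C)$. By Jensen's inequality,
\[
\E\ex(\alpha,C)\le\sqrt{2\textstyle\sum_vG(v)}\le\sqrt{2BG_0}+\sqrt{2A/\gamma}.
\]
Adding the two bounds,
\[
\Gamma_\gamma(w)\le\theta+\frac B{2\gamma}+\sqrt{\frac{2A}\gamma}.
\]
For $k\ge3$ we have $B=O(\theta^{1-k/2})$, so the first two terms are
$O(\gamma^{-2/k})$. The sum $A=O(\sum_\ell\ell^{2-k/2})$ is $O(1)$ for $k=3$,
$O(\ln(2\gamma))$ for $k=4$, and $O(\gamma^{1-4/k})$ for $k\ge5$. This gives the
three cases.
\end{proof}

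\section{Loss Bound for the CAA}
\label{apx_alg}

\begin{proof}[Proof of Lemma~\ref{lem_bets}]
Let $q\in C$ attain $\rho:=\rho(\mu,C)$.

(a) Put $z:=g^{-1/2}-1\le1/2$ and $\sigma^2:=\E_qz^2$. Safety gives
$\E_q(1+z)^2\le1$, that is, $\E_qz\le-\sigma^2/2$. Write
$\sqrt\mu=\sqrt q+\eta$, so that $\sum_y\eta(y)^2=2\rho$. By Cauchy--Schwarz,
\[
\E_\mu z=\E_qz+2\sum_y\eta\sqrt q\,z+\sum_y\eta^2z
\le-\sigma^2/2+2\sigma\sqrt{2\rho}+\rho\le5\rho.
\]
Since $-\ln g=2\ln(1+z)\le2z$, the claim follows.

(b) The set $\BB(C)$ is compact and $\rho(\cdot,C)$ is continuous, so we may
assume that $\mu$ has full support. Put $\tau:=\sqrt{q/\mu}$, so that
$\E_\mu\tau=1-\rho$. For $\nu\in C$, the function
$\varepsilon\mapsto\sum_y\sqrt{\mu\,((1-\varepsilon)q+\varepsilon\nu)}$ on
$[0,1]$ is maximal at $\varepsilon=0$. Its derivative there is therefore
non-positive. This forces $\nu$ to vanish wherever $q$ does, and gives
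$\E_\nu[1/\tau]\le\E_q[1/\tau]=1-\rho\le1$.

Let $g_1:=2\tau/(1+\tau)$ and $g:=(1+g_1)/2\in[\frac12,\frac32]$. Since
$g_1\le(1+\tau)/2$, we have $g\le(3+\tau)/4$, and so $\E_\mu g\le1-\rho/4$.
Where $\tau>0$, convexity gives $1/g\le(1+1/g_1)/2=(3+1/\tau)/4$. Hence
$g\in\BB(C)$.
\end{proof}

To bound the loss, we compare the weight of one expert with the total weight.

\begin{proof}[Proof of Theorem~\ref{thm_upper}(a)]
We prove the bound for any $m$ experts with advice in $\Lambda$. Let
$\Gamma:=\Gamma_\gamma(\Lambda)$, and let $\lambda_t$ be the value of $\lambda$
used in round $t$. By \eqref{eq_hedge} and the choice of $\alpha_t$, round $t$
multiplies the total weight by at most $1+(\Gamma-\lambda_to_t)/(4\gamma)$.
Hence every final weight satisfies
\[
\ln W_i\le\ln m+\frac{N\Gamma-\sum_t\lambda_to_t}{4\gamma}.
\]
The sequence $\lambda_t$ is projected online gradient ascent on $[0,1]$, with
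step $N^{-1/2}$ and gradients $|o_t|\le1$. Its regret is at most $\sqrt N$
\citep{zinkevich03}, that is, $\sum_t\lambda_to_t\ge O^+-\sqrt N$.

For $g\in[\frac12,\frac32]$, $z\in[0,1]$ and $\gamma\ge1$,
\[
\ln\Big(g+\frac z{4\gamma}\Big)\ge\ln g+\ln\Big(1+\frac z{6\gamma}\Big)\ge\ln g+\frac z{7\gamma}.
\]
The bets of round $t$ do not depend on $y_t$. So Lemma~\ref{lem_bets}(a) gives
\[
\E\ln W_i\ge\frac{\E U_i}{7\gamma}-10\,\E D_i.
\]
Combining the two bounds on $\ln W_i$ and multiplying by $7\gamma$,
\[
\E U_i+\tfrac74\E O^+\le\tfrac74N\Gamma+7\gamma\ln m+70\gamma\,\E D_i+\tfrac74\sqrt N.\qedhere
\]
\end{proof}

\section{Infinite Classes and Learnability}
\label{apx_dim}

We first replace the class by finitely many experts. Each expert guesses the
prices of a grid of gambles, and is corrected a bounded number of times.

\begin{lemma}
\label{lem_cover}
Let $\delta=1/j$ for an integer $j\ge1$, and suppose that
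$F:=\fat_\delta(\hh)<\infty$. There are at most $(N+j)^{(k+2)F}$ experts, each
mapping $(x_1,\dots,x_t)$ to a set in $\Lambda(\hh)$, with the following
property. For every $h\in\hh$ and $x_1,\dots,x_N$, some expert is within
Hausdorff distance $3\delta$ of $h(x_t)$ in all rounds.
\end{lemma}

\begin{proof}
Let $Z:=\{0,\delta,\dots,1\}$. An expert maintains a subclass $\hh'$, initially
$\hh$. In round $t$ it goes through the gambles $f\in Z^Y$ in a fixed order. For
$c\in Z$, let $\hh'_c:=\{h\in\hh'\mid c\le h(x_t)[f]<c+\delta\}$. The expert
guesses the least $\hat c$ with $\fat_\delta(\hh'_{\hat c})=\fat_\delta(\hh')$,
or $\hat c=0$ if there is none.

An expert is specified by at most $F$ \emph{corrections} $(t,f,c)$. At a
correction, it replaces its guess by $c$ and $\hh'$ by $\hh'_c$. After going
through all gambles, it outputs a set $C\in\Lambda(\hh)$ with
$C[f]\in[\hat c,\hat c+2\delta)$ for all of the round's guesses. If there is no
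such set, it outputs any member of $\Lambda(\hh)$. The number of experts is at
most $(1+N(j+1)^{k+1})^F\le(N+j)^{(k+2)F}$.

Given $h$, make the true correction whenever
$h(x_t)[f]\notin[\hat c,\hat c+2\delta)$. Then $h$ remains in $\hh'$. Two parts
$\hh'_c,\hh'_{c'}$ with $c'\ge c+2\delta$ cannot both have the dimension of
$\hh'$, since joining their trees would give a deeper one. So each correction
lowers the dimension, and at most $F$ are needed. The resulting expert has
$|C[f]-h(x_t)[f]|\le2\delta$ on $Z^Y$. Rounding an arbitrary gamble down to
$Z^Y$ lowers each price by at most $\delta$, which gives the bound $3\delta$.
\end{proof}

The expert in Lemma~\ref{lem_cover} depends on the instances, which may be
random. We therefore need the bound of Appendix~\ref{apx_alg} for an expert
chosen in hindsight.

\begin{lemma}
\label{lem_hindsight}
For the CAA with $m$ experts, and any index $\iota$ that may depend on the entire
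play,
\[
\E[U_\iota+O^+]\le2N\Gamma_\gamma(\Lambda)+21\gamma\ln m+70\gamma\,\E D_\iota+2\sqrt N.
\]
\end{lemma}

\begin{proof}
The proof of Lemma~\ref{lem_bets}(a) shows that
$\E_\mu g^{-1/2}\le1+5\rho\le e^{5\rho}$. Let
$S_i:=-\frac12\sum_t\ln g_{t,i}(y_t)-5D_i$, where $g_{t,i}$ is the bet of expert
$i$ in round $t$. Then $\E e^{S_i}\le1$ for each $i$. By Jensen's inequality,
$\E S_\iota\le\E\ln\sum_ie^{S_i}\le\ln m$. Therefore
\[
\E\ln W_\iota\ge\frac{\E U_\iota}{7\gamma}-10\,\E D_\iota-2\ln m.
\]
The upper bound on $\ln W_i$ in Appendix~\ref{apx_alg} holds for all $i$ on every
play, so the rest of that proof is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}(b)]
We may assume $d<\infty$, since the loss is at most $2N$. Run the CAA on the
experts of Lemma~\ref{lem_cover}, and let $\iota$ be the expert that follows $h$.
By the triangle inequalities, $U_h\le U_\iota+3\delta N$ and
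$D_\iota\le2D_h+6\delta N$. Lemma~\ref{lem_hindsight} gives
\begin{equation}
\label{eq_general}
\LL_\hh(N,L)\le2N\Gamma_\gamma(\Lambda)+21\gamma(k+2)\fat_{1/j}(\hh)\ln(N+j)
+140\gamma L+\frac{423\gamma N}j+2\sqrt N.
\end{equation}
Take $j=N$, optimize over $\gamma$, and use the bound $2N$ when it is smaller.
\end{proof}

In the lower bound of Theorem~\ref{thm_learn}, the adversary follows a random
branch of a shattered tree. The labels could leak information about later turns
of the branch. We prevent this by first passing to a more uniform tree.

\begin{proof}[Proof of Theorem~\ref{thm_learn}]
Suppose that all the dimensions are finite. By \eqref{eq_general},
\[
\limsup_N\LL_\hh(N,L_N)/N\le2\Gamma_\gamma(\Box Y)+423\gamma/j.
\]
Let $j\to\infty$ and then $\gamma\to\infty$, using Propositions~\ref{prp_easy}
and~\ref{prp_geom}.

For the converse, write $\phi(\hh'):=\fat_\delta(\hh')+1$. We claim that
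$\phi(\hh_1\cup\hh_2)\le\phi(\hh_1)+\phi(\hh_2)$. It suffices to show that a
shattered tree of depth $n$ with leaves in $\hh_1\cup\hh_2$ forces
$\phi(\hh_1)+\phi(\hh_2)\ge n+1$. This is clear for $n=0$. For $n\ge1$, restrict
$\hh_1,\hh_2$ to the leaves of each of the two subtrees. This gives two pairs of
$\phi$-values, each with sum at least $n$ by induction. If the pairs differ,
their coordinatewise maximum has sum at least $n+1$. If they agree, joining two
trees at the root increases a positive coordinate by one. The claim follows.

Now let $\fat_\delta(\hh)=\infty$. Partition $\Delta Y$ into $M<\infty$ cells of
diameter at most $1/(4N)$. For all $h,x,f$, fix $p(h,x,f)\in h(x)$ attaining
$h(x)[f]$. Take a very deep shattered tree with root $(x,f,c)$. Split the leaves
on each side according to the cell of $p(h,x,f)$. By the claim, some part on
each side retains at least a $1/M$ fraction of that side's $\phi$. Keep these two
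parts and repeat inside each. We obtain a shattered tree of depth $N$ in which,
at every vertex, the cell of $p(h,x,f)$ depends only on the side containing $h$.

The adversary picks a uniformly random leaf $h$ and follows its branch. At the
vertex $(x,f,c)$ it presents $x$ and plays $\mu_t=p(h,x,f)$. It bets $f$ if the
branch goes right and $\alpha_t[f]\le c+\delta/2$. Otherwise it bets 0. Call the
round \emph{lost} if the adversary bets $f$, or if the branch goes left and
$\alpha_t[f]>c+\delta/2$. In expectation, a lost round adds at least $\delta/2$
to $U_h+O$, and any other round adds at least 0.

Suppose that each $\mu_t$ were replaced by a fixed point of its cell. Then each
turn of the branch would be independent of the learner's prediction, and each
round would be lost with probability $1/2$. The replacement changes the law of
the play by at most $1/4$ in total variation. So in the real game each round is
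lost with probability at least $1/4$, and the loss is at least $\delta N/8$.
\end{proof}

\section{Lower Bound for Every Range}
\label{apx_lower}

Here we prove Theorem~\ref{thm_lower}. The adversary fixes a nearly worst belief
$w$, and in every round draws the experts' advice independently from it. While
many experts remain plausible, the learner faces the one-round game that defines
$\Gamma_\gamma(w)$. The next lemma makes this precise.

\begin{lemma}
\label{lem_dev}
Let $m\ge(kN)^{Kk}$, where $K$ is a large absolute constant. Let
$C_1,\dots,C_m$ be independent with law $w$. Let $a_i\in[0,m^{-1/2}]$ be fixed
numbers with sum at most 1. Let $\ell(\alpha,C)\in[-1,2]$ be 2-Lipschitz in
$\alpha$. Then
\[
\E\sup_{\alpha\in\Box Y}\Big|\sum_ia_i\big(\ell(\alpha,C_i)-\E_{C\sim w}\ell(\alpha,C)\big)\Big|\le5/N.
\]
\end{lemma}

\begin{proof}
The distributions whose entries are multiples of $1/(kN)$ form a $1/N$-net of
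$\Delta Y$. The convex hulls of sets of them form a $1/N$-net of $\Box Y$, of
size $M\le2^{(kN+1)^k}$. Passing to this net costs at most $4/N$. Since
$\sum_ia_i^2\le m^{-1/2}$, Hoeffding's lemma bounds the expected maximum over the
net by $3m^{-1/4}\sqrt{\ln(2M)/2}\le1/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Write $\Psi:=\Psi_\Lambda(N,d)$ and $\xi:=\ln(kN)$. For large $K$ we have
$\ln m\ge1024\xi$. Set $\gamma:=\Psi/(2d)$. If $\gamma<1$, then
$\Psi\le\min(N,2d)\le\sqrt{2Nd}$ and there is nothing to prove. Otherwise, the
definition of $\Psi$ gives $N\Gamma_\gamma(\Lambda)\ge\Psi/2$.

\emph{The one-round strategy.} For a finitely supported distribution $\nu$ on
pairs $(\mu,f)$, consider
\[
\E_{C\sim w}\ex(\alpha,C)+\E_\nu\big[\mu\cdot f-\alpha[f]-\gamma G_w(\mu)\big].
\]
Identify $\alpha$ with its price function. Then $\Box Y$ is a compact convex set
of continuous functions. The expression is continuous and convex in $\alpha$, and
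affine in $\nu$. By Sion's minimax theorem, there are $w$ supported in $\Lambda$
and $\nu$ such that, with $I:=\E_\nu G_w(\mu)\in[0,1]$, every $\alpha$ satisfies
\begin{equation}
\label{eq_dual}
\E_w\ex(\alpha,C)+\E_\nu\big[\mu\cdot f-\alpha[f]\big]\ \ge\ r:=\Gamma_\gamma(\Lambda)+\gamma I-1/N.
\end{equation}
Let $J:=L$ if $L\ge\ln m$, and $J:=\ln m/(1024\xi)$ otherwise. In both cases
$J\ge\max(1,d/(2048\xi))$. Let $n:=\min(N,\lfloor J/I\rfloor)$, with $n=N$ if
$I=0$. Then $nI\le J$, and either $n=N$ or $nI\ge J/2$. It follows that
\begin{equation}
\label{eq_nr}
nr\ge\min(\Psi/2,\gamma J/2)-1\ge\frac{\Psi}{8192\,\xi}-1.
\end{equation}
We may assume $r\ge0$, since otherwise the theorem follows from \eqref{eq_nr}.

In an \emph{active} round, the adversary draws $x_t\sim w^{\otimes m}$ and,
independently, $(\bar\mu_t,f_t)\sim\nu$. In an \emph{inactive} round it bets 0
and plays a distribution in the true set. This does not decrease $U_h+O$ or
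change $D_h$. All rounds after the $n$-th are inactive.

\emph{The case $L\ge\ln m$.} The first $n$ rounds are active, with
$\mu_t=\bar\mu_t$. Every hypothesis has $\E D_h=nI\le L$. These rounds do not
depend on $h$. Average over $h$, and apply \eqref{eq_dual} and
Lemma~\ref{lem_dev} with $a_i=1/m$ and $\ell=\ex$. The loss is at least $nr-5$,
which suffices by \eqref{eq_nr}.

\emph{The case $L<\ln m$.} We construct a realizable adversary. Let $\mu^C$ be a
fixed point of $C$ nearest to $\mu$ in Hellinger distance. Choose the true index
$\iota\in[m]$ uniformly, and in active rounds play
$\mu_t=\bar\mu_t^{x_t(\iota)}$. The expected increment of $U_h+O$ in such a round
is $\ell(\alpha_t,x_t(\iota))$, where
\[
\ell(\alpha,C):=\ex(\alpha,C)+\E_\nu\big[\mu^C\cdot f-\alpha[f]\big].
\]
Since $\E\dist(\mu,\mu^C)\le\sqrt{2I}$, \eqref{eq_dual} gives
$\E_w\ell(\alpha,C)\ge r-\sqrt{2I}$ for all $\alpha$.

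Consider the auxiliary process in which all $n$ rounds are active. Its records
$(x_t,\bar\mu_t,f_t,y_t)$ do not depend on the learner. Let $\pi_t$ be the
posterior of $\iota$ given the records before round $t$, and let
\[
A_t:=\{i\in[m]\mid\pi_s(i)\le m^{-1/2}\text{ for all }s\le t\}.
\]
The real adversary is active in round $t\le n$ exactly when $\iota\in A_t$. On
that event, the play agrees with the auxiliary process through round $t$. In the
auxiliary process, $x_t$ is independent of $\iota$ and of the earlier records.
Apply Lemma~\ref{lem_dev} conditionally on these records, with
$a_i=\pi_t(i)\mathbf 1_{i\in A_t}$. Round $t$ contributes at least
\[
\E\sum_{i\in A_t}\pi_t(i)\,\ell(\alpha_t,x_t(i))\ge\Pr[\iota\in A_t]\,(r-\sqrt{2I})-5/N.
\]
We show below that $\Pr[\iota\in A_n]\ge1/2$. The loss is then at least
\[
nr/2-n\sqrt{2I}-5\ge nr/2-\sqrt{2NJ}-5,
\]
which suffices by \eqref{eq_nr} and $J\le d$.

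\emph{The posterior stays spread out.} We work in the auxiliary process. Let
$q_t:=(1-1/N)\bar\mu_t+u/N$, and define
\[
T_t(i):=\prod_{s<t}\frac{\bar\mu_s^{x_s(i)}(y_s)}{q_s(y_s)},\qquad
\bar T_t:=\frac1m\sum_iT_t(i).
\]
Then $m\pi_t(i)=T_t(i)/\bar T_t$. So $\iota\notin A_n$ implies that, for some
$t\le n$, either $1/\bar T_t>m^{1/4}$ or $T_t(\iota)>m^{1/4}$.

The process $1/\bar T_t$ is a non-negative supermartingale with respect to the
records, and starts at 1. Hence the first event has probability at most
$m^{-1/4}\le1/4$.

For the second event we use the inequality
$\KL(p\|q)\le2(2+\ln\max_y\frac{p(y)}{q(y)})\,\Hel^2(p,q)$ of \citet{yang98}. We
have $q_t\ge1/(kN)$ and $\Hel^2(\bar\mu_t^C,q_t)\le2\rho(\bar\mu_t,C)+2/N$. So
the increments of $\ln T_t(\iota)$, which are independent and identically
distributed, have mean $\kappa$ with $0\le\kappa\le16\xi(I+1/N)$. Thus
$n\kappa\le16\xi(J+1)\le(\ln m)/32$.

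Let $\tau$ be the first $t\le n$ with $T_t(\iota)>m^{1/4}$, or $n$ if there is
none. By optional stopping, $\E\ln T_\tau(\iota)\le n\kappa$ and
$\E[1/T_\tau(\iota)]\le1$. The latter bounds the expected negative part of
$\ln T_\tau(\iota)$ by 1. By Markov's inequality applied to the positive part,
the second event has probability at most $4(n\kappa+1)/\ln m\le1/4$.
\end{proof}

\section{Upper Bounds for the Exponents}
\label{apx_rates}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm_exp}]
Let $a:=1/\beta_k-1$. By Propositions~\ref{prp_easy} and~\ref{prp_geom},
$\Gamma_\gamma(\Box Y)=O(\gamma^{-a})$, with an extra factor
$\sqrt{\ln(2\gamma)}$ when $k=4$. For $1\le d\le N$, the choice
$\gamma=(N/d)^{\beta_k}$ gives
$\Psi_{\Box Y}(N,d)=\tilde O(N^{\beta_k}d^{1-\beta_k})$. For $d>N$ this bound is
trivial. The first claim now follows from Theorem~\ref{thm_upper}(b).

A half-space is a polytope with at most $k^2$ vertices. Rounding the vertices
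partitions the half-spaces into $M=(O_k(1/\delta))^{k^3}$ cells of Hausdorff
diameter less than $\delta$. Two leaves of a $\delta$-shattered tree lie in
different cells at some instance. Hence
$\fat_\delta(\hh^{\rm lin}_d)\le d\log_2M$. Take $\delta=1/N$ and apply the first
claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm_spectrum}]
Let $k=3$, and let $\Lambda=\{C_+,C_-\}$ be given by \eqref{eq_wedge} with
$\varphi(a)=(a^+)^q/q$. We show that
$\Gamma_\gamma(\Lambda)=O(\gamma^{-q/(2q-1)})$. Theorem~\ref{thm_upper}(a) with
$\gamma=N^{(2q-1)/(3q-1)}$ then matches \eqref{eq_spectrum}.

For $\mu\in\Delta Y$, write $d_\pm:=\dist(\mu,C_\pm)$ and $D:=\max(d_+,d_-)$.
Write $a=a(\mu)$ and $b=b(\mu)$. The Lipschitz bound from
Section~\ref{sec_lower} gives $\varphi(a)+|b|\le4D$. So
$\eta:=a^++|b|=O(D^{1/q})$. The vector
\[
\frac{\mu-a^+v_1-bv_2+k\eta u}{1+k\eta}
\]
is a distribution, lies in $C_+\cap C_-$, and is within $O(\eta)$ of $\mu$. Hence
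$\dist(\mu,C_+\cap C_-)\le K_qD^{1/q}$ for a constant $K_q$.

Let $w$ give probability $\varepsilon\le1/2$ to $C_-$; the other case is the same
with signs exchanged. Then $G_w(\mu)\ge\max(d_+^2/4,\,\varepsilon D^2/2)$. If
$\varepsilon=0$, the choice $\alpha=C_+$ gives $\Gamma_\gamma(w)\le1/\gamma$.
Otherwise, set
\[
z:=\Big(\frac{2K_q}{\gamma\varepsilon}\Big)^{q/(2q-1)},\qquad
\alpha:=\{p\in C_+\mid\dist(p,C_-)\le2z\}.
\]
If $D\le z$, then the point of $C_+$ nearest to $\mu$ lies in $\alpha$, so
$\dist(\mu,\alpha)-\gamma G_w(\mu)\le d_+-\gamma d_+^2/4\le1/\gamma$. If $D>z$,
then $\dist(\mu,\alpha)\le K_qD^{1/q}\le\gamma\varepsilon D^2/2\le\gamma G_w(\mu)$.
Thus $\Gamma_\gamma(w)\le2\varepsilon z+1/\gamma$. Since $q/(2q-1)<1$, this is
$O(\gamma^{-q/(2q-1)})$ uniformly in $\varepsilon$.
\end{proof}

\end{document}
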